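\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{de}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}

\newcommand{\eop}{\hfill$\Box$}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sL}{\mathscr{L}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Joint Min-Entropies of Shares\\ in Secret Sharing Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iwamoto and Shikata introduced secret sharing schemes (SSSs) in which min-entropy measures both secrecy and share size, and they bounded the min-entropy of a single share. We ask which values the \emph{joint} min-entropies of all coalitions can take together.

We answer this question for every secret distribution and every monotone access structure on $n$ non-redundant users, up to an additive error that does not depend on the secret. Every scheme obeys one family of inequalities, which is read off from the cumulative map and from a water-filling function of the secret distribution. Conversely, every monotone solution of these inequalities is realized, with unrestricted share alphabets, to within $|A|\log(24n)$ bits at each coalition $A$. Threshold structures show that the order of this error is optimal.

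For perfectly secure schemes with $q$ secrets, we also prove that the least min-entropy of the dealer's randomness is $(\rho-1)\log q$ to within $\rho\log(6n)$ bits, where $\rho-1$ is the greatest length of an independent sequence of users.
\end{abstract}

\section{Introduction}

A secret sharing scheme (SSS) \cite{Shamir,Blakley} turns a secret $S$ into shares $V_1,\ldots,V_n$, one for each user. Qualified coalitions recover $S$ from their shares. Under \emph{perfect security}, the shares of any other coalition are independent of $S$.

A weaker requirement is that such a coalition should be no better than an outsider at guessing $S$ in one attempt. Min-entropy is the natural measure for this requirement, and it was used to bound keys in encryption by Alimomeni and Safavi-Naini \cite{AS} and by Dodis \cite{Dodis}. Iwamoto and Shikata \cite{IS} brought it to SSSs. They proved that $R_\infty(V_i)\ge R_\infty(S)$, where $R_\infty$ denotes min-entropy, and they gave non-perfect threshold schemes attaining equality.

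Their bound concerns one share at a time. For Shannon entropy, the stronger lower bounds come from the joint entropies $H(V_A)$ of coalitions $A$. Capocelli et al.\ \cite{CDGV} found an access structure in which two users must together hold three times the entropy of the secret. Csirmaz \cite{Csirmaz} found one in which $k$ users must hold $\Omega(2^k)$ times that entropy; see \cite{Williamson} for a recent improvement of the resulting bounds on share size. Blundo, De Santis, and Vaccaro \cite{BDV} bounded the dealer's randomness by means of \emph{independent sequences} of users; see also \cite{BGS}. No description of the attainable vectors $(H(V_A))_A$ is known for general access structures. Even four unconstrained random variables obey infinitely many independent linear inequalities \cite{Matus}.

In this paper, we ask the corresponding question in the model of \cite{IS}: \emph{given the access structure and the secret distribution, which vectors $(R_\infty(V_A))_A$ are attainable?} To our knowledge, it has not been studied. The closest result is due to Linden, Mosonyi, and Winter \cite{LMW}. They showed that, for unconstrained random variables, non-negativity and monotonicity are the only homogeneous inequalities among R\'enyi entropies of order other than $0$ and $1$. In an SSS, correctness and security impose further inequalities, and any construction has to meet both requirements exactly. We obtain two results, each valid for all monotone access structures without redundant users.

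The first result describes the attainable vectors for an arbitrary secret distribution. We prove one family of inequalities, of which the bound of \cite{IS} is the simplest member. We then show that this family and monotonicity are complete up to $|A|\log(24n)$ bits at each $A$. In particular, a single scheme nearly minimizes all joint min-entropies at once. For a uniform secret with $q$ values, the minimum at $A$ is $\rho(A)\log q$ up to an error independent of $q$, where $\rho(A)\le|A|$ is the length of a longest chain defined by the cumulative map. Hence the bounds of \cite{CDGV,Csirmaz} on joint entropies fail for min-entropy when the secret is long.

The second result concerns the dealer's randomness, which plays the role of the key in \cite{AS,Dodis}. For perfectly secure schemes, we show that the independent sequence bound holds for min-entropy. Moreover, it is attained for \emph{every} such access structure, again up to an error independent of $q$.

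Section \ref{sec:model} fixes the model, and Section \ref{sec:LB} proves the inequalities. Section \ref{sec:exist} proves their completeness and shows that the order of the error cannot be improved. Section \ref{sec:dealer} treats the dealer's randomness. The constructions are verified in the Appendix.

\section{Model and Security Criteria}\label{sec:model}

The users form the set $[n]=\{1,\ldots,n\}$, and $V_A=(V_i)_{i\in A}$ for $A\subseteq[n]$. All random variables take finitely many values, and logarithms are binary. We write $x^+=\max\{x,0\}$ and $(a)_m=a(a-1)\cdots(a-m+1)$.

\subsection{Access Structures and Chains}

An access structure $\varGamma=(\sQ,\sF)$ partitions $2^{[n]}$ into qualified and forbidden sets. Throughout the paper, $\varGamma$ is \emph{monotone}: supersets of qualified sets are qualified, $[n]\in\sQ$, and $\emptyset\in\sF$. Let $\sF^+$ be the family of maximal forbidden sets. We also assume throughout that $\varGamma$ has \emph{no redundant users}, that is, each user lies outside some member of $\sF^+$. The lower bound of \cite{IS} needs the same assumption.

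\begin{de}\label{de:rank}
We write $B\prec A$ if $B\subseteq A$ and some $F\in\sF^+$ contains $B$ but not $A$. The \emph{height} $\rho(A)$ is the largest $m$ for which there are sets $A_m\prec\cdots\prec A_1\prec A_0=A$.
\end{de}

The cumulative map \cite{ISN} sends $A$ to $\{F\in\sF^+ : A\not\subseteq F\}$. Thus $B\prec A$ says that the image of the cumulative map grows strictly when $B$ is enlarged to $A$. The height is monotone, and $B\prec A$ implies $\rho(B)<\rho(A)$. We have $\rho(\emptyset)=0$ and $1\le\rho(A)\le|A|$ for $A\ne\emptyset$. In the $(k,n)$-threshold structure, where a set is qualified if it has at least $k$ users, $\rho(A)=\min\{|A|,k\}$.

\subsection{Schemes and Their Security}

Let $P_S$ be a distribution with support $\cS$, where $q=|\cS|\ge2$. We denote a most likely secret by $0$, and put
\[
p_s=P_S(s),\qquad d_s=p_0-p_s\ge0 .
\]
An SSS for $\varGamma$ and $P_S$ is a joint distribution of $(S,V_1,\ldots,V_n)$ in which $S$ has distribution $P_S$ and is a function of $V_Q$ for each $Q\in\sQ$. The min-entropy and its conditional version are
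\begin{align*}
R_\infty(X)&=-\log\max_x P_X(x),\\
R_\infty(X|Y)&=-\log\sum_y\max_x P_{XY}(x,y).
\end{align*}

\begin{de}[\cite{IS}]
An SSS is \emph{$R_\infty$-secure} if $R_\infty(S|V_F)=R_\infty(S)$ for all $F\in\sF$. It is \emph{perfectly secure} if $S$ and $V_F$ are independent for all $F\in\sF$.
\end{de}

Since $\sum_z P_{SV_F}(0,z)=p_0$, an SSS is $R_\infty$-secure if and only if
\begin{align}\label{eq:sec}
P_{SV_F}(s,z)\le P_{SV_F}(0,z)
\end{align}
for all $s$, $z$, and $F\in\sF$. By taking marginals, it suffices to check \eqref{eq:sec} for $F\in\sF^+$. For a uniform secret, both sides have the same sum over $z$, so the two security notions coincide. Perfect security depends only on the distributions of the shares given each secret. It is therefore preserved when $P_S$ is replaced by the uniform distribution on $\cS$.

We use one known construction: every monotone access structure, with or without redundant users, has a perfectly secure SSS for every finite set of secrets \cite{ISN}.

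\subsection{The Water-filling Function}

The secret distribution enters our results only through
\begin{align}\label{eq:Phi}
\Phi(x)=\sum_{s\in\cS}(x-d_s)^+,\qquad x\ge0 .
\end{align}
This function is continuous, convex, and strictly increasing. It satisfies $\Phi(0)=0$, $\Phi(x)\ge x$, and $\Phi(p_0)=1$. Let $\Psi$ be its inverse, and let $\Phi^m$ and $\Psi^m$ denote $m$-fold compositions. We define
\[
L_m=-\log\Psi^m(1).
\]
Then $L_0=0$ and $L_1=R_\infty(S)$. For a uniform secret, $\Phi(x)=qx$ and $L_m=m\log q$.

\section{Lower Bounds on Joint Min-entropies in SSSs}\label{sec:LB}

It is convenient to state the inequalities for the guessing probabilities $2^{-R_\infty(V_A)}$.

\begin{de}
A function $g:2^{[n]}\to(0,1]$ is \emph{admissible} for $\varGamma$ and $P_S$ if $g(\emptyset)=1$ and
\begin{align}
g(B)&\ge g(A) &&\text{whenever } B\subseteq A,\label{eq:mono}\\
g(B)&\ge \Phi(g(A)) &&\text{whenever } B\prec A.\label{eq:step}
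\end{align}
\end{de}

\begin{thm}\label{thm:LB}
In every $R_\infty$-secure SSS, the function $g(A)=2^{-R_\infty(V_A)}$ is admissible.
\end{thm}

{\em Proof.}
Only \eqref{eq:step} needs an argument. Let $F\in\sF^+$ contain $B$ but not $A$, so that $F\cup A\in\sQ$. Let $v$ be a most likely value of $V_A$, and let $E$ be the event $V_B=v_B$.

For each value $z$ of $V_F$, the secret is constant on the event $\{V_A=v,V_F=z\}$. By \eqref{eq:sec}, this event has probability at most $P_{SV_F}(0,z)$. Summing over the $z$ with $z_B=v_B$ gives
\[
g(A)\le\Pr[S=0,\,E].
\]
Summing \eqref{eq:sec} over the remaining $z$ gives
\[
p_s-\Pr[S=s,\,E]\le p_0-\Pr[S=0,\,E].
\]
Hence $\Pr[S=s,\,E]\ge(g(A)-d_s)^+$ for each $s$. It follows that $g(B)\ge\Pr[E]\ge\Phi(g(A))$. \eop

Applying \eqref{eq:step} along a longest chain below $A$, we see that every admissible $g$ satisfies
\begin{align}\label{eq:top}
g(A)\le\Psi^{\rho(A)}(1).
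\end{align}

\begin{cor}\label{cor:LB}
Every $R_\infty$-secure SSS satisfies $R_\infty(V_A)\ge L_{\rho(A)}$ for all $A\subseteq[n]$.
\end{cor}

The case $|A|=1$ is \cite[Corollary 2]{IS}.

\begin{rem}
The threshold scheme $\varPi_2$ of \cite{IS} can be described as follows. With some probability $\delta$, the secret and all shares are zero. Otherwise, a uniform element of $\mathbb F_q$ is shared by Shamir's scheme. Here $d_s=\delta$ for $s\ne0$, so $\Psi^m(1)=\delta+(1-\delta)q^{-m}$. For $m=\rho(A)$, this is the probability that $V_A$ is zero. Thus $\varPi_2$ meets Corollary \ref{cor:LB} with equality at every coalition.
\end{rem}

\begin{rem}\label{rem:linear}
The numbers $L_m$ are sensitive to the whole distribution. Let $p_s=(q-s)\eta$ for $0\le s<q$, where $\eta=2/(q(q+1))$. The min-entropy of this secret is within one bit of $\log q$. For $1\le y\le q$ we have $y^2/2\le\Phi(y\eta)/\eta\le y^2$. By induction, $\Psi^m(1)$ lies between $\eta^{1-2^{-m}}$ and $2\eta^{1-2^{-m}}$. Hence
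\[
L_m=(2-2^{1-m})\log q+O(1),
\]
compared with $m\log q$ for the uniform secret.
\end{rem}

\section{Existence of SSSs with Prescribed Joint Min-entropies for General Access Structures}\label{sec:exist}

\subsection{Completeness of the Inequalities}

Our main theorem is the following converse of Theorem \ref{thm:LB}.

\begin{thm}\label{thm:main}
Let $\varGamma$ be a monotone access structure on $n$ users, none of them redundant. For every $P_S$ and every admissible $g$, there is an $R_\infty$-secure SSS such that, for all $A\subseteq[n]$,
\[
\log\frac1{g(A)}\le R_\infty(V_A)\le\log\frac1{g(A)}+|A|\log(24n).
\]
\end{thm}

The proof uses a scheme $\varSigma_1(A,x)$ designed for one coalition $A\ne\emptyset$ and a parameter $0<x\le\Psi^{\rho(A)}(1)$. Its share alphabets contain a special symbol $*$, and we write $V_B=*$ if all users in $B$ receive this symbol. Theorem \ref{thm:block} below states that $\varSigma_1(A,x)$ is $R_\infty$-secure and has two further properties.
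\begin{itemize}
\item[(P1)] $\Pr[V_A=*]\ge x/\bigl(12^{\rho(A)}(|A|)_{\rho(A)}\bigr)$.
\item[(P2)] If $B\ne\emptyset$ and $\Pr[V_B=*]>0$, then there are $\ell\ge0$ and sets $C_\ell\prec\cdots\prec C_0=A$ such that $B\subseteq C_\ell$ and $\Pr[V_B=*]\le\Phi^\ell(x)$.
\end{itemize}

{\em Proof of Theorem \ref{thm:main}.}
Fix a distribution $\pi$ on the nonempty subsets of $[n]$ with $\pi(A)\ge2^{-|A|}/\binom n{|A|}$. This is possible because these lower bounds sum to less than $1$. The dealer draws $A$ from $\pi$, independently of the secret, and runs $\varSigma_1(A,g(A))$, which is defined by \eqref{eq:top}. Each share other than $*$ is padded with an independent uniform string that takes at least $1/g([n])$ values. Finally, the name of $A$ is attached to every share. These operations preserve correctness and \eqref{eq:sec}.

Let $B\ne\emptyset$, and consider a value of $V_B$ with positive probability that carries the name $A$. If it includes a padded share, its probability is at most $g([n])\le g(B)$. Otherwise, (P2), \eqref{eq:step}, and \eqref{eq:mono} bound its probability by
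\[
\Phi^\ell(g(A))\le g(C_\ell)\le g(B).
\]
This proves the left inequality.

For the right inequality, let $a=|A|\ge1$. By (P1), the probability that $A$ is drawn and all its users receive $*$ is at least
\[
\frac{g(A)}{2^a\binom na\,12^a\,a!}\ge\frac{g(A)}{(24n)^a}.
\]
Both inequalities are trivial for the empty set. \eop

\begin{cor}\label{cor:min}
There is an $R_\infty$-secure SSS in which $R_\infty(V_A)\le L_{\rho(A)}+|A|\log(24n)$ for all $A$ simultaneously. For each fixed $A\ne\emptyset$, there is one in which
\[
R_\infty(V_A)\le L_{\rho(A)}+\rho(A)\log(12|A|).
\]
\end{cor}

{\em Proof.}
The function $g(A)=\Psi^{\rho(A)}(1)$ is admissible, because $\Psi(x)\le x$, the height is monotone, and $B\prec A$ implies $\rho(B)<\rho(A)$. This gives the first claim. The second is (P1) with $x=\Psi^{\rho(A)}(1)$. \eop

For a uniform secret, substituting $g=q^{-h}$ in Theorems \ref{thm:LB} and \ref{thm:main} gives an exact asymptotic region.

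\begin{cor}\label{cor:region}
Fix $\varGamma$. A function $h:2^{[n]}\to\mathbb R$ is a limit of vectors $(R_\infty(V_A)/\log q)_A$ of perfectly secure SSSs with uniform secrets and $q\to\infty$ if and only if $h(\emptyset)=0$, $h$ is non-decreasing, and $h(A)\ge h(B)+1$ whenever $B\prec A$. The least such function is $\rho$.
\end{cor}

\begin{rem}
If the minimal qualified sets are $\{1,2\}$, $\{2,3\}$, and $\{3,4\}$, then perfect security forces $H(V_2V_3)\ge3H(S)$ \cite{CDGV}. In contrast, Corollary \ref{cor:min} gives a perfectly secure scheme with a uniform secret and $R_\infty(V_2V_3)\le2\log q+O(1)$.
\end{rem}

\begin{rem}
Theorem \ref{thm:main} needs non-perfect schemes. In a perfectly secure SSS, Corollary \ref{cor:LB} for the uniform distribution shows that each share vector has probability at most $q^{1-\rho([n])}$ given the secret. Since the shares determine the secret,
\[
R_\infty(V_{[n]})\ge R_\infty(S)+(\rho([n])-1)\log q .
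\]
For the distribution in Remark \ref{rem:linear}, Corollary \ref{cor:min} goes below this bound whenever $\rho([n])\ge2$ and $q$ is large.
\end{rem}

\subsection{Construction of an SSS for One Coalition}\label{sec:construction}

Fix $A\ne\emptyset$ and write $\rho=\rho(A)$. As in $\varPi_2$ of \cite{IS}, we put a large mass on one value of the shares. Other share vectors must then hide this value from each forbidden set, and those vectors must be hidden in turn. We organize these corrections by M\"obius inversion \cite{Rota}. Successive corrections of a similar kind occur in visual cryptography \cite{Droste}. Dummy symbols and mixtures were used to control R\'enyi entropies in \cite{LMW}.

\smallskip\noindent
{\em The lattice.}
Let $\sL$ consist of $A$ and all sets $A\cap F_1\cap\cdots\cap F_m$ with $F_1,\ldots,F_m\in\sF^+$. It is closed under intersection and contains $\emptyset$. All its members other than $A$ are forbidden. If $Y\subsetneq Y'$ are in $\sL$, then one of the sets $F_j$ defining $Y$ does not contain $Y'$, and so $Y\prec Y'$. The M\"obius function of $\sL$ is given by $\mu(C,C)=1$ and
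\begin{align}\label{eq:mobius}
\sum_{Z\in\sL:\,X\subseteq Z\subseteq C}\mu(Z,C)=0\qquad\text{for } X\subsetneq C \text{ in }\sL.
\end{align}

\smallskip\noindent
{\em Elementary distributions.}
For each forbidden $Y\in\sL$, fix a perfectly secure SSS on the users $[n]\setminus Y$, with secrets in $\cS$, in which $X$ is qualified exactly when $X\cup Y\in\sQ$. We call it the $Y$-scheme.

For $r:\sL\to\cS$ and $Z\in\sL$, let $D(r,Z)$ be the following distribution of share vectors. Independently for each forbidden $Y\in\sL$, the value $r(Y)$ is shared by the $Y$-scheme. Each user outside $Z$ receives the list of his or her subshares. Each user in $Z$ receives only $*$.

One decoder serves all these distributions. A qualified set $Q$ finds the smallest $Y\in\sL$ containing those of its users who hold $*$. If $Y$ is qualified, it outputs $0$. Otherwise, the users in $Q\setminus Y$ hold their subshares and are qualified in the $Y$-scheme, and they output $r(Y)$. Note that $Y\subseteq Z$.

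\smallskip\noindent
{\em Paths and their weights.}
Let $T_1\subseteq\cdots\subseteq T_\rho\subseteq\cS$ be sets containing $0$. Put $T_0=\{0\}$ if $A\in\sQ$, and $T_0=T_1$ if $A\in\sF$. A \emph{path} of depth $\ell$ is a sequence
\[
\omega=((C_0,s_0),\ldots,(C_\ell,s_\ell)),
\]
where $A=C_0\supsetneq\cdots\supsetneq C_\ell$ is a chain in $\sL$ and $s_j\in T_j$. Every such chain has $\ell\le\rho$. We write $C_\omega=C_\ell$ and $s_\omega=s_\ell$. Define $r_\omega(Y)=s_j$, where $j$ is the largest index with $Y\subseteq C_j$, and set
\[
\lambda(\omega)=\prod_{j=1}^{\ell}|\mu(C_j,C_{j-1})|,\quad
U(\omega)=\lambda(\omega)D(r_\omega,C_\omega).
\]
The coefficient $c(\omega)\in\{0,1,2\}$ is defined by three cases:
\begin{itemize}
\item $c(\omega)=1+\sgn\mu(C_\ell,C_{\ell-1})$ if $\ell\ge1$ and $s_\ell=s_{\ell-1}$;
\item $c(\omega)=0$ if $\ell\ge2$, $s_{\ell-1}=0$, and $s_\ell\notin T_{\ell-1}$;
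\item $c(\omega)=1$ otherwise.
\end{itemize}
For each secret $s$ we obtain a non-negative measure on share vectors,
\begin{align}\label{eq:M}
M_s=\sum_{\omega:\,s_\omega=s}c(\omega)U(\omega),
\end{align}
which is zero if $s\notin T_\rho$.

We write $\|M\|$ for the total mass of a non-negative measure $M$, and $M|_F$ for its marginal on $F$. Inequalities between measures are pointwise. The weight $\lambda$ depends only on the chain $C_0,\ldots,C_\ell$. Let $\Lambda_\ell$ be its sum over the chains of depth $\ell$, and let $\Lambda=\sum_\ell\Lambda_\ell$. Finally, put $N_\ell=|T_0|\cdots|T_\ell|$ and $N_{-1}=1$.

\begin{lem}\label{lem:balance}
For every choice of $T_1,\ldots,T_\rho$ as above, the following hold.
\begin{itemize}
\item[(i)] On the support of $M_s$, every qualified set outputs $s$.
\item[(ii)] For $F\in\sF^+$ we have $M_s|_F\le M_0|_F$, with equality if $s\in T_1$.
\item[(iii)] $\|M_0\|\le2\Lambda N_{\rho-1}$. If $s\in T_j\setminus T_{j-1}$ with $j\ge2$, then $\|M_0\|-\|M_s\|\le2\Lambda N_{j-2}$.
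\item[(iv)] $\Lambda\le3^\rho(|A|)_\rho$.
\end{itemize}
\end{lem}

The proof is in Appendix \ref{app:balance}. Part (iii) tells us how to choose the sets $T_j$. A secret $s$ may be left out of the early sets as long as the resulting loss of mass does not exceed $d_s$.

\smallskip\noindent
{\em Construction $\varSigma_1(A,x)$:}
Put $u_0=2^{-\rho}x$ and, for $1\le j\le\rho$,
\[
T_j=\{s\in\cS: d_s<u_{j-1}\},\qquad u_j=|T_j|\,u_{j-1}.
\]
These sets are nested and contain $0$. Let $w=u_0/(2\Lambda|T_0|)$ and $p'_s=p_s-w\|M_s\|$. Let $e_s:\sL\to\cS$ take the value $s$ at $\emptyset$ and $0$ elsewhere. The joint distribution is
\begin{align}\label{eq:scheme}
P_{SV_{[n]}}(s,\cdot)=wM_s+p'_s\,D(e_s,\emptyset).
\end{align}

\begin{thm}\label{thm:block}
If $A\ne\emptyset$ and $0<x\le\Psi^{\rho(A)}(1)$, then $\varSigma_1(A,x)$ is an $R_\infty$-secure SSS for $\varGamma$ and $P_S$, and it satisfies (P1) and (P2).
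\end{thm}

The proof is in Appendix \ref{app:block}.

\subsection{Necessity of the Error Term}

The next proposition iterates the collision argument behind the Kilian--Nisan bound for threshold schemes; see \cite{BGK}.

\begin{prop}\label{prop:error}
Consider a perfectly secure $(k,n)$-threshold SSS with $2\le k\le n$ and a uniform secret. For each $j\le k-1$, some set $C$ of $j$ users has $R_\infty(V_C)\ge\frac j2\log(n-k+2)$. Moreover,
\[
R_\infty(V_{[n]})\ge\log q+\frac{k-1}2\log(n-k+2).
\]
\end{prop}

{\em Proof.}
Put $\kappa(C)=\sum_yP_{V_C}(y)^2$. Let $C\subseteq F$ with $|F|=k-2$, and fix a value $z$ of $V_F$ with positive probability. Given $V_F=z$, draw independent sharings of two different secrets. By correctness, they agree at no more than one user outside $F$. By security, the conditional distribution of each such share is the same in both. Therefore
\[
\sum_{i\notin F}\sum_v\Pr[V_i=v\mid V_F=z]^2\le1 .
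\]
By convexity, the same inequality holds with the condition $V_C=y$ in place of $V_F=z$. Multiplying it by $P_{V_C}(y)^2$ and summing over $y$ gives $\sum_{i\notin F}\kappa(C\cup\{i\})\le\kappa(C)$.

By induction, for each $j\le k-1$ some $C$ of size $j$ has $\kappa(C)\le(n-k+2)^{-j}$. The first claim follows from $\max_yP_{V_C}(y)^2\le\kappa(C)$. For the second, take $j=k-1$ and apply Theorem \ref{thm:LB} to $C\prec[n]$. \eop

For a uniform bit and $k=\lfloor n/2\rfloor$, the function $g(A)=2^{-\min\{|A|,k\}}$ is admissible. By Proposition \ref{prop:error} and monotonicity, every scheme has, for each $j\in[n]$, a coalition of size $j$ with min-entropy $\Omega(j\log n)$. Hence the error in Theorem \ref{thm:main} is optimal in the worst case, up to a constant factor.

\section{Existence of Perfectly Secure SSSs with Nearly Optimal Dealer's Randomness}\label{sec:dealer}

In this section the scheme is perfectly secure, and $\rho=\rho([n])$. The shares are a function of $S$ and of a random variable $K$ that is independent of $S$. We call $K$ the dealer's randomness.

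In our notation, users $i_1,\ldots,i_m$ form an \emph{independent sequence} \cite{BDV,BGS} if together they are forbidden and
\[
\emptyset\prec\{i_1\}\prec\{i_1,i_2\}\prec\cdots\prec\{i_1,\ldots,i_m\}.
\]
The greatest length of such a sequence is $\rho-1$. Indeed, appending $[n]$ shows that $m\le\rho-1$. Conversely, let $A_\rho\prec\cdots\prec A_0=[n]$, where $F_j\in\sF^+$ contains $A_j$ but not $A_{j-1}$. Choosing a user from $A_{j-1}\setminus F_j$ for $j=\rho,\ldots,2$ gives an independent sequence.

The bound of \cite{BDV} is that the dealer needs $(\rho-1)\log q$ bits of Shannon entropy. Construction $\varSigma_1$ alone does not attain this value in min-entropy. It provides a heavy share vector for the secret $0$ only, whereas a heavy value of $K$ must provide one for every secret. We therefore use the measures $M_s$ to share a mask.

\smallskip\noindent
{\em Construction $\varSigma_2$:}
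Identify $\cS$ with $\mathbb Z_q$. Form the measures \eqref{eq:M} with $A=[n]$ and $T_1=\cdots=T_\rho=\cS$. Let $M'_t$ be the restriction of $M_t$ to the vectors containing at least one $*$, and let $W=\sum_t\|M'_t\|$.

Independently of the secret $s$, the dealer draws a pair $(t,v)$ with probability $M'_t(v)/W$. A user with $v_i=*$ receives $(*,s-t)$. Any other user receives $v_i$ and a share of $s$ in an auxiliary perfectly secure SSS for $\varGamma$. The auxiliary scheme uses fresh coins, and these are drawn only if some $v_i$ differs from $*$.

\begin{thm}\label{thm:dealer}
Let $\varGamma$ be a monotone access structure on $n$ users, none of them redundant. Every perfectly secure SSS for $\varGamma$ with $q$ secrets satisfies
\[
R_\infty(K)\ge(\rho-1)\log q .
\]
Construction $\varSigma_2$ is a perfectly secure SSS for $\varGamma$ with
\[
R_\infty(K)\le(\rho-1)\log q+\rho\log(6n).
\]
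For $n\ge2$, the optimal value of $R_\infty(K)$ for the worst access structure on $n$ users is $\Theta(n\log(nq))$.
\end{thm}

The proof is in Appendix \ref{app:dealer}.

\begin{rem}
The R\'enyi entropy of order $\alpha>1$ satisfies $R_\alpha\le\frac{\alpha}{\alpha-1}R_\infty$. Thus $\varSigma_2$ has $R_\alpha(K)=O(n\log(nq))$ for each fixed $\alpha>1$. These entropies are governed by the heaviest values, and the shares in our schemes may still be exponentially long. Also, the distribution of $K$ is part of the design, so Theorem \ref{thm:dealer} does not concern arbitrary weak sources. We leave open the optimal value of $R_\infty(K)$ for $R_\infty$-secure schemes with a non-uniform secret.
\end{rem}

\appendix

\subsection{Proof of Lemma \ref{lem:balance}}\label{app:balance}

{\em Part (i).}
Under $D(r_\omega,C_\omega)$, the decoder selects some $Y\subseteq C_\omega$. If $Y$ is forbidden, the output is $r_\omega(Y)=s_\omega$. If $Y$ is qualified, then $Y=A\in\sQ$ and $\omega$ has depth $0$. In this case $s_\omega\in T_0=\{0\}$, and the output $0$ is again correct.

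\smallskip
{\em Part (ii).}
The claim is trivial if $s\notin T_\rho$, so assume $s\in T_\rho$. Fix $F\in\sF^+$. If $Y\subseteq F$, then $F\setminus Y$ is forbidden in the $Y$-scheme. Since the $Y$-schemes are run independently, we have the following fact.
\begin{itemize}
\item[(V)] The marginal $D(r,Z)|_F$ depends only on $Z\cap F$ and on the values $r(Y)$ with $Y\not\subseteq F$.
\end{itemize}

We first rewrite $M_s$ in terms of the signed measures
\[
G(\omega)=\lambda(\omega)\sum_{Z\in\sL:\,Z\subseteq C_\omega}\mu(Z,C_\omega)\,D(r_\omega,Z).
\]
For $Z\subsetneq C_\omega$ in $\sL$, let $\omega Z$ be obtained by appending $(Z,s_\omega)$ to $\omega$. It is a path because the sets $T_j$ are nested. We have $r_{\omega Z}=r_\omega$ and $\lambda(\omega Z)=\lambda(\omega)|\mu(Z,C_\omega)|$. Hence
\begin{align}\label{eq:G}
G(\omega)=U(\omega)+\sum_{Z\subsetneq C_\omega}\sgn\mu(Z,C_\omega)\,U(\omega Z).
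\end{align}
Each path whose last two values coincide has the form $\omega Z$ in exactly one way. Comparing \eqref{eq:G} with the definition of $c(\omega)$, we obtain
\begin{align}\label{eq:MG}
M_s=\sum_{\omega:\,s_\omega=s}G(\omega)-E_s .
\end{align}
Here $E_s=0$ if $s\in T_1$. If $s\in T_j\setminus T_{j-1}$ with $j\ge2$, then $E_s$ is the sum of $U(\omega)$ over the paths of depth $j$ whose last two values are $0,s$.

Next we examine $G(\omega)|_F$ in two cases.

{\em Case 1: $C_\omega\not\subseteq F$.}
We claim that $G(\omega)|_F=0$. This is an instance of Weisner's identity (see \cite{Rota}), and we include the argument. Put $C=C_\omega$. For $X\in\sL$ with $X\subseteq C\cap F$, let $\sigma(X)$ be the sum of $\mu(Z,C)$ over the $Z\subseteq C$ in $\sL$ with $Z\cap F=X$. Every set $Z\cap F$ belongs to $\sL$, and $X\ne C$. So \eqref{eq:mobius} gives
\[
\sum_{X\subseteq X'\subseteq C\cap F}\sigma(X')=\sum_{X\subseteq Z\subseteq C}\mu(Z,C)=0,
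\]
where both sums run over $\sL$. Downward induction on $X$ shows that $\sigma(X)=0$ for all $X$. The claim now follows from (V).

{\em Case 2: $C_\omega\subseteq F$.}
Changing the last value of $\omega$ alters $r_\omega(Y)$ only for $Y\subseteq C_\omega\subseteq F$. By (V), it changes neither $G(\omega)|_F$ nor $U(\omega)|_F$.

Let $\gamma_\ell$ be the sum of $G(\omega)|_F$ over the paths of depth $\ell$ with $C_\omega\subseteq F$ and $s_\omega=0$. By the two cases, for every $s\in T_\ell$ the paths of depth $\ell$ contribute exactly $\gamma_\ell$ to the marginal of the sum in \eqref{eq:MG}. In particular, $M_0|_F=\sum_\ell\gamma_\ell$.

Suppose that $s\in T_1$. If $A\in\sF$, then $s\in T_0$. If $A\in\sQ$, then $A\not\subseteq F$ and $\gamma_0=0$. Either way, $M_s|_F=M_0|_F$.

Suppose now that $s\in T_j\setminus T_{j-1}$ with $j\ge2$. Then
\begin{align}\label{eq:diff}
M_0|_F-M_s|_F=\sum_{\ell=0}^{j-1}\gamma_\ell+E_s|_F .
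\end{align}
Let $\xi_\ell$ be the sum of $U(\omega)|_F$ over the paths defining $\gamma_\ell$. For $\ell\ge1$, let $\xi'_\ell$ be the part of $\xi_\ell$ coming from paths whose last two values are $0,0$. Thus $0\le\xi'_\ell\le\xi_\ell$. If $\omega$ occurs in $\gamma_\ell$, then each $\omega Z$ occurs in $\xi'_{\ell+1}$, and these paths are all distinct. Therefore \eqref{eq:G} yields
\begin{align}\label{eq:sandwich}
\xi_\ell-\xi'_{\ell+1}\le\gamma_\ell\le\xi_\ell+\xi'_{\ell+1}.
\end{align}
Summing the left inequality gives $\sum_{\ell<j}\gamma_\ell\ge-\xi'_j$. By Case 2, the paths in $E_s$ with $C_\omega\subseteq F$ contribute exactly $\xi'_j$ to $E_s|_F$. The other paths in $E_s$ contribute a non-negative measure. Hence \eqref{eq:diff} is non-negative.

\smallskip
{\em Part (iii).}
A chain of depth $\ell$ underlies $N_{\ell-1}$ paths with last value $0$. Since $c(\omega)\le2$, we get $\|M_0\|\le2\Lambda N_{\rho-1}$. Counting in the same way,
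\[
\|\xi_\ell\|\le\Lambda_\ell N_{\ell-1},\qquad
\|\xi'_{\ell+1}\|\le\Lambda_{\ell+1}N_{\ell-1},
\]
and $\|E_s\|=\Lambda_jN_{j-2}$. Taking total masses in \eqref{eq:diff} and using the right inequality of \eqref{eq:sandwich}, we find
\begin{align*}
\|M_0\|-\|M_s\|
&\le N_{j-2}\Bigl(\sum_{\ell=0}^{j-1}(\Lambda_\ell+\Lambda_{\ell+1})+\Lambda_j\Bigr)\\
&\le2\Lambda N_{j-2}.
\end{align*}

\smallskip
{\em Part (iv).}
By induction from \eqref{eq:mobius}, $|\mu(Z,C)|$ is at most the number of chains in $\sL$ from $C$ down to $Z$. So $\Lambda$ is at most the number of pairs consisting of a chain that starts at $A$ and a refinement of it with the same ends.

Each pair lies in a maximal chain of $\sL$, which has at most $\rho$ members besides $A$. Each of these members belongs to both chains of the pair, to the refinement only, or to neither. Thus a maximal chain accounts for at most $3^\rho$ pairs.

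Now read a maximal chain upward from $\emptyset$. The successor of $Y$ is the smallest member of $\sL$ containing $Y\cup\{i\}$, for some $i\in A\setminus Y$. After $m$ steps we have $|Y|\ge m$, which leaves at most $|A|-m$ choices. There are at most $\rho\le|A|$ steps, so there are at most $(|A|)_\rho$ maximal chains. \eop

\subsection{Proof of Theorem \ref{thm:block}}\label{app:block}

The choice of $w$ gives $2\Lambda wN_j=u_j$ for $0\le j\le\rho$. We first show that
\begin{align}\label{eq:u}
2^{\rho-j}u_j\le\Phi^j(x),\qquad0\le j\le\rho .
\end{align}
Equality holds for $j=0$. For $j\ge1$, every $s\in T_j$ contributes at least $u_{j-1}$ to $\Phi(2u_{j-1})$, so $\Phi(2u_{j-1})\ge u_j$. Convexity and $\Phi(0)=0$ give $\Phi(by)\ge b\,\Phi(y)$ for $b\ge1$. Hence, by induction,
\[
\Phi^j(x)\ge\Phi(2^{\rho-j}\cdot2u_{j-1})\ge2^{\rho-j}u_j .
\]
Since $\Phi^{\rho-1}(x)\le\Psi(1)=p_0$, inequality \eqref{eq:u} implies $u_{\rho-1}\le p_0/2$.

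Next we show that $0\le p'_s\le p'_0$ for all $s$. Parts (ii) and (iii) of Lemma \ref{lem:balance} give
\[
w\|M_s\|\le w\|M_0\|\le u_{\rho-1}\le p_0/2 .
\]
If $s\in T_\rho$, then $p_s>p_0-u_{\rho-1}\ge p_0/2$, and otherwise $M_s=0$. In both cases $p'_s\ge0$. The inequality $p'_s\le p'_0$ is equivalent to
\[
w(\|M_0\|-\|M_s\|)\le d_s,
\]
and there are three cases.
\begin{itemize}
\item If $s\in T_1$, the left side is zero.
\item If $s\in T_j\setminus T_{j-1}$ with $j\ge2$, it is at most $u_{j-2}$. We have $u_{j-2}\le d_s$ because $s\notin T_{j-1}$.
\item If $s\notin T_\rho$, it is at most $u_{\rho-1}\le d_s$.
\end{itemize}

It follows that \eqref{eq:scheme} is a probability distribution with marginal $P_S$. The decoder outputs $s$ on the support of $M_s$ by Lemma \ref{lem:balance}(i). Under $D(e_s,\emptyset)$ it selects $Y=\emptyset$ and also outputs $s$. Thus the scheme is correct.

Let $F\in\sF^+$. By (V), the marginal $D(e_s,\emptyset)|_F$ does not depend on $s$. Together with $p'_s\le p'_0$ and Lemma \ref{lem:balance}(ii), this proves \eqref{eq:sec}.

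The event $V_A=*$ arises exactly from the paths of depth $0$. By Lemma \ref{lem:balance}(iv) and $\rho\ge1$, its probability is
\[
w|T_0|=\frac{x}{2^{\rho+1}\Lambda}\ge\frac{x}{12^\rho(|A|)_\rho},
\]
which is (P1).

For $B\ne\emptyset$, the event $V_B=*$ arises only from paths with $B\subseteq C_\omega$. If it has positive probability, take such a path of greatest depth $\ell$. Its sets satisfy $C_\ell\prec\cdots\prec C_0=A$. Each chain of depth at most $\ell$ underlies at most $N_\ell$ paths, so
\[
\Pr[V_B=*]\le2\Lambda wN_\ell=u_\ell\le\Phi^\ell(x)
\]
by \eqref{eq:u}. This is (P2). \eop

\subsection{Proof of Theorem \ref{thm:dealer}}\label{app:dealer}

For the lower bound we may take $S$ uniform, since this affects neither perfect security nor $K$. Fixing the secret and a most likely value of $K$ fixes all shares. Hence
\begin{align}\label{eq:K}
R_\infty(K)\ge R_\infty(V_{[n]})-\log q,
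\end{align}
and Corollary \ref{cor:LB} gives $R_\infty(K)\ge(\rho-1)\log q$.

We turn to $\varSigma_2$. If no user of a qualified set holds $*$, the set recovers $s$ from the auxiliary scheme. Otherwise it knows $s-t$, and it recovers $t$ by Lemma \ref{lem:balance}(i). So the scheme is correct.

Fix $F\in\sF^+$ and a secret $s$. Given $(t,v)$, the auxiliary shares held by $F$ have a distribution that depends only on which users of $F$ hold $*$. It therefore suffices to consider the rest of the view. If $v_F$ contains no $*$, this is $v_F$ itself, which is drawn independently of $s$. If $v_F$ contains a $*$, it is a pair $(v_F,y)$ with $y=s-t$, and its probability is
\[
\frac{M'_{s-y}|_F(v_F)}{W}=\frac{M_{s-y}|_F(v_F)}{W}=\frac{M_0|_F(v_F)}{W}.
\]
The first equality holds because every extension of $v_F$ contains a $*$. The second is Lemma \ref{lem:balance}(ii) with $T_1=\cS$. The result does not depend on $s$, so $\varSigma_2$ is perfectly secure.

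The variable $K$ consists of $(t,v)$ and the auxiliary coins, if any are drawn. The unique path of depth $0$ gives $t=0$ and $v=(*,\ldots,*)$ with probability $1/W$, and then no coins are drawn. Hence $R_\infty(K)\le\log W$.

Only paths with $C_\omega\ne\emptyset$ contribute to $W$. Their chains can be extended by $\emptyset$, so they have depth at most $\rho-1$. Since $T_0=\{0\}$, each such chain underlies at most $q^{\rho-1}$ paths. By Lemma \ref{lem:balance}(iv),
\[
W\le2\Lambda q^{\rho-1}\le(6n)^\rho q^{\rho-1},
\]
which is the stated upper bound.

Finally, $\rho\le n$ shows that $n\log(6nq)$ bits always suffice. The $(n,n)$-threshold structure needs $(n-1)\log q$ bits. For $n\ge4$, the $(\lfloor n/2\rfloor,n)$-threshold structure needs $\Omega(n\log n)$ bits, by \eqref{eq:K} and Proposition \ref{prop:error}. The larger of these two bounds is $\Omega(n\log(nq))$. \eop

\end{document}
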